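# A Linear-Time Vertex-Swap Operator for the Prize-Collecting Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In local search for the prize-collecting Steiner tree problem (PCSTP), a vertex swap replaces one vertex of the current minimum spanning tree (MST) by an outside vertex and rebuilds the MST. For graphs with $n$ vertices, $m$ edges and arbitrary non-negative costs, Ming, Chen, Chen and Fu evaluated all swaps in $O(nm\log n)$ time. We show that the exact values of all swaps have a description of size $O(m+n)$. It can be built in $O(m+n)$ expected time on a random-access machine with unit-cost addition, subtraction and comparison of costs. Within the same time we find a best swap, and even a best swap for every single vertex. With the recent deterministic linear-time MST algorithm, these bounds hold in the worst case. Any $q$ given swaps can then be evaluated in $O(m+n+q)$ time, and the complete table of swaps takes $O(n^2)$ time deterministically.

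**Keywords:** Prize-collecting Steiner tree, local search, vertex-swap operator, minimum spanning tree, linear-time algorithms.

## 1 Introduction

The prize-collecting Steiner tree problem (PCSTP) models the design of a network in which a customer may be left unserved at a price. It is NP-hard, and large instances are often treated by local search.

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, $m$ edges, edge costs $c_e\ge 0$ and vertex prizes $p_v\ge 0$. The PCSTP [1] asks for a subtree $T=(V_T,E_T)$ minimizing

$$f(T)=\sum_{e\in E_T}c_e+\sum_{v\notin V_T}p_v. \tag{1}$$

For a fixed vertex set, the best tree is a minimum spanning tree (MST) of the induced subgraph. Local search heuristics [2, 3] therefore change the vertex set and rebuild the MST. The two basic moves are well understood. One vertex can be added in $O(n)$ time [4, 5]. All deletions can be evaluated together in $O(m\log n)$ time [6], and in $O(m\,\alpha(m,n))$ time [7], where $\alpha$ is the inverse Ackermann function. Uchoa and Werneck [8] evaluate both neighborhoods in $O(m\log n)$ time.

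A vertex swap performs a deletion and an addition at once, and it may improve a solution when neither move does alone. Fu and Hao [9] developed this operator for Steiner tree problems. Ming, Chen, Chen and Fu [10] extended it from uniform to general edge costs. They evaluate all swaps in $O(nm\log n)$ time by repeating the whole addition phase after each deletion. We know of no better published bound for general costs. Moreover, there can be $\Theta(n^2)$ swaps, so any method that visits each of them is at least quadratic, even on sparse graphs.

This paper avoids visiting them. We prove that, apart from $O(m)$ exceptional swaps, the value of a swap is the minimum of at most two expressions. Each expression is the sum of a deletion term and an addition term. The exceptional swaps can be evaluated in constant amortized time, and the search over the others reduces to path problems on $T$. For a current solution that is an MST on at least two vertices, we obtain the following bounds (Theorem 1).

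| Task | Method of [10] | This paper |
|---|---|---|
| Find a best swap | $O(nm\log n)$ | $O(m+n)$ |
| Find a best swap for every vertex | $O(nm\log n)$ | $O(m+n)$ |
| Evaluate $q$ given swaps | $O(nm\log n+q)$ | $O(m+n+q)$ |
| Evaluate all swaps | $O(nm\log n)$ | $O(n^2)$ |

The first three bounds are linear in the size of the input and output. They hold in expectation with the MST algorithm of [11], and in the worst case with the recent deterministic one [12, 13, 14]. The last bound is deterministic and needs neither algorithm.

Several ingredients are borrowed. The deletion phase follows [6, 7, 8], combined with Pettie's reduction of MST sensitivity analysis to MST computation [15]. The leaf elimination below is a form of the insertion algorithm of [5]. Compressed trees are a standard device for MST updates (see, e.g., [16]), and so is expressing MST cost through component counts (see, e.g., [17]). Our contribution is the formula for the interaction between a deletion and an addition, and its use to search all swaps in linear time.

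## 2 Method and complexity

Let $S=V_T$ and $U=V\setminus S$. We assume that $|S|\ge2$ and that $T$ is an MST of $G[S]$. The swap $(v,u)$ removes $v\in S$ and adds $u\in U$. It is *feasible* if $G[S-v+u]$ is connected.

To treat infeasible moves uniformly, put $M=1+\sum_e c_e+\sum_v p_v$, and let $c_{uz}=M$ when $uz\notin E$. For a nonempty set $X\subseteq V$, let $\mu(X)$ be the cost of a minimum spanning forest (MSF) of $G[X]$, plus $M$ for each component beyond the first. Put $F(X)=\mu(X)+\sum_{x\notin X}p_x$. Then $G[X]$ is connected exactly when $F(X)<M$, and in that case $F(X)$ is the value (1) of its MST. Define

$$\begin{aligned}
D(v)&=F(S-v)-F(S), & A(u)&=F(S+u)-F(S),\\
\Delta(v,u)&=F(S-v+u)-F(S), & J(v,u)&=D(v)+A(u)-\Delta(v,u).
\end{aligned}$$

A swap is feasible exactly when $F(S)+\Delta(v,u)<M$. Thus minimizing $\Delta$ automatically prefers feasible swaps. We call $J$ the *interaction*.

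Root $T$ arbitrarily. We use the following notation.

- $\pi(x)$ is the parent of $x$, and $\Gamma(v)$ is the set of neighbors of $v$ in $T$.
- For $x\in\Gamma(v)$, the *branch* $B(v,x)$ is the component of $T-v$ containing $x$.
- $T[y,z]$ is the tree path between $y$ and $z$, and $b(y,z)$ is its largest edge cost (zero if $y=z$).
- $\mathrm{step}(z,y)$ is the neighbor of $z$ on $T[z,y]$.
- $N_u$ is the set of neighbors of $u\in U$ in $S$.
- For a weighted graph $Y$, the graph $Y_t$ has the same vertices and only the edges of cost at most $t$.

**Model and tools.** We use a random-access machine with words of logarithmic length. Costs and prizes are real numbers that can be added, subtracted and compared in unit time.

Let $\tau(k)$ bound the time to find an MSF of a multigraph with at most $k$ vertices and at most $k$ edges. We assume that $\tau(k)/k$ is nondecreasing and that $\tau(2k)=O(\tau(k))$. One may take $\tau(k)=O(k)$ in expectation [11], or $\tau(k)=O(k\,\alpha(k,k))$ deterministically [18]. The preprint [12], combined with [13], gives $\tau(k)=O(k)$ deterministically; see [14, Lemma 3.3] for this statement and a proof.

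Let $Y$ be a rooted tree with $k$ vertices. A forest is handled by adding a common root. A path is *vertical* if one end is an ancestor of the other.

**(T1) Ancestors.** After $O(k)$ preprocessing, lowest common ancestors (LCAs) and ancestors at a given depth are found in $O(1)$ time [19, 20]. Hence so is $\mathrm{step}$.

**(T2) Path extrema.** Given edge keys and $q$ paths, an edge of largest (or smallest) key on each path is found in $O(k+q)$ total time [21, 22].

**(T3) Covering.** Given $q$ vertical paths with keys, a path of smallest key through each edge, if there is one, is found in $O(\tau(k+q))$ total time ([15]; see Lemma 1).

**(T4) Compression.** For a nonempty vertex set $Z$, the tree $Y\langle Z\rangle$ has as vertices the closure of $Z$ under LCAs, which has fewer than $2|Z|$ elements. Each vertex except the top one is joined to its nearest proper ancestor in the closure. This edge *represents* the corresponding path of $Y$, and its cost is the largest cost on that path. The represented paths have disjoint interiors, and their union is the subtree of $Y$ spanned by $Z$.

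To build $Y\langle Z\rangle$, sort $Z$ in preorder, add the LCAs of consecutive elements, and sort again without repetitions. The parent of each element after the first is its LCA with its predecessor. With joint bucket sorts and one use of (T2), sets of total size $\sigma$ are compressed in $O(k+\sigma)$ total time.

**(T5) Leaf elimination.** Suppose that the costs of $Y$ and vertex labels $a(y)$ lie in $[0,M]$. Define

$$\Phi(Y,a)=\int_0^M \#\{\text{components of }Y_t\text{ containing some }y\text{ with }a(y)\le t\}\,dt,$$

and let $\Phi=0$ for an empty tree. This number is computed in $O(k)$ time (Lemma 3).

The operator has four phases, outlined in Algorithm 1. The formulas that they use are proved in Section 3.

---

**Algorithm 1.** Evaluating the vertex-swap neighborhood.

**Input:** The graph $G$ and an MST $T$ of $G[S]$.

**Output:** A description of all values $\Delta(v,u)$, and a best swap for every vertex.

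1. *Deletion.* For all $v\in S$, compute the replacement tree $R_v$ and the value $D(v)$. Compute the thresholds $\beta(x)$.
2. *Addition.* For all $u\in U$, compute the compressed tree $T_u$, its vertex set $K_u$, the value $A(u)$, the access values, and the thresholds $\theta_e$.
3. *Interaction.* For all $u\in U$ and $v\in K_u$, compute and store $\Delta(v,u)$.
4. *Selection.* For every vertex, minimize over the candidates (C1)–(C3).

Each phase treats all vertices together, so (T2)–(T4) are called $O(1)$ times.

---

**Vertex deletion phase.** For $v\in S$, contract each branch $B(v,x)$ of $G[S-v]$ to the vertex $x$ and discard loops. Add a path of dummy edges of cost $M$ through $\Gamma(v)$, and call the resulting multigraph $H_v$. Let $R_v$ be an MST of $H_v$, with total cost $c(R_v)$. Then

$$D(v)=p_v+c(R_v)-\sum_{x\in\Gamma(v)}c_{vx}. \tag{2}$$

For each vertex $x$ that has a grandparent, let $\beta(x)$ be the largest cost on the path of $R_{\pi(x)}$ between $x$ and $\pi(\pi(x))$.

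*Complexity:* A non-tree edge $ww'$ of $G[S]$ appears in $H_v$ exactly when $v$ is an interior vertex of $T[w,w']$. Let $z$ be the LCA of $w$ and $w'$. If $z\notin\{w,w'\}$, the edge joins two children of $z$ in $H_z$, and we record it there.

In each of its other appearances, it joins some $x$ to $\pi(\pi(x))$ in $H_{\pi(x)}$. This happens exactly when the tree edge $x\pi(x)$ lies on $T[w,\mathrm{step}(z,w)]$ or on $T[w',\mathrm{step}(z,w')]$; the path for an end equal to $z$ is omitted. Only the cheapest of these parallel edges is needed for each $x$. One use of (T3), with keys $c_{ww'}$, finds them all.

The reduced graphs $H_v$ have $O(n)$ vertices and $O(m+n)$ edges in total. One MSF computation on their disjoint union gives all $R_v$, and (T2) gives all $\beta(x)$. The time is $O(\tau(m+n))$.

**Vertex addition phase.** For $u\in U$, let $T_u=T\langle N_u\rangle$ and let $K_u$ be its vertex set. Both are empty if $N_u$ is empty. Label each vertex $z$ by $c_{uz}$. Then

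$$A(u)=M-p_u-\Phi(T_u,c_{u\cdot}). \tag{3}$$

For $v\in S$ and $x\in\Gamma(v)$, define the *access values*

$$a_u(v,x)=\min_{w\in B(v,x)}\max\{c_{uw},b(w,v)\},\qquad \ell_u(v)=\min\Big\{c_{uv},\min_{x\in\Gamma(v)}a_u(v,x)\Big\}.$$

Thus $a_u(v,x)=M$ if the branch contains no vertex of $N_u$. We compute access values only along $T_u$. For adjacent vertices $z,y$ of $T_u$, write $a_u(z\to y)=a_u(z,\mathrm{step}(z,y))$. Then

$$a_u(z\to y)=\max\Big\{b(z,y),\ \min\big\{c_{uy},\ \min_{y'}a_u(y\to y')\big\}\Big\}, \tag{4}$$

where $y'$ runs over the neighbors of $y$ in $T_u$ other than $z$.

For an edge $e=yz$ of $T_u$ with upper end $z$, put

$$\theta_e=\max\{a_u(z\to y),\,a_u(y\to z)\},\qquad Q_e=T[y,\mathrm{step}(z,y)].$$

The interior vertices of $T[y,z]$ are exactly the upper ends of the edges of $Q_e$.

*Complexity:* Since $\sum_u|N_u|\le m$, tool (T4) builds all $T_u$ in $O(m+n)$ time, and $\sum_u|K_u|\le 2m$. Formula (3) takes $O(|K_u|+1)$ time. Recurrence (4) is evaluated by one upward and one downward pass over $T_u$. Keeping the two smallest values at each vertex makes these passes linear. The total time is $O(m+n)$.

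**Interaction phase.** For $v\in K_u$, let

$$Z_{v,u}=\{\mathrm{step}(v,y): y\text{ is adjacent to }v\text{ in }T_u\}.$$

All $x\in\Gamma(v)\setminus Z_{v,u}$ have $a_u(v,x)=M$. We compute

$$J(v,u)=\Phi\big(R_v\langle Z_{v,u}\rangle,\ a_u(v,\cdot)\big)-M+\ell_u(v) \tag{5}$$

and store $\Delta(v,u)=D(v)+A(u)-J(v,u)$. No other swap needs to be stored, because for $v\notin K_u$ we have

$$\Delta(v,u)=\begin{cases}
D(v)+A(u)-\max\{0,\ \beta(x)-\theta_e\} & \text{if } v=\pi(x) \text{ and } xv \text{ lies on } Q_e \text{ for an edge } e \text{ of } T_u,\\[2pt]
D(v)+A(u) & \text{otherwise.}
\end{cases} \tag{6}$$

*Complexity:* The size of $Z_{v,u}$ is the degree of $v$ in $T_u$, so these sets have total size at most $4m$. One use of (T4) on the forest of all $R_v$, followed by (T5), evaluates all instances of (5) in $O(m+n)$ time.

**Selection phase.** We attach the following *candidates* to the swap $(v,u)$.

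- **(C1)** If $v\in K_u$: the stored value.
- **(C2)** If $v\notin K_u$: the value $D(v)+A(u)$.
- **(C3)** In the first case of (6): also the value $\big(D(\pi(x))-\beta(x)\big)+\big(A(u)+\theta_e\big)$.

By (6), $\Delta(v,u)$ is the smallest candidate attached to $(v,u)$. So the three kinds can be minimized separately. Candidates (C1) are simply scanned.

To find the best $v$ for every $u$, we minimize $D(v)$ over $v\notin K_u$ for (C2). For (C3), we give each tree edge $x\pi(x)$ the key $D(\pi(x))-\beta(x)$ and apply (T2) to all paths $Q_e$. Edges at the root lie on no $Q_e$ and get an arbitrary key.

To find the best $u$ for every $v$, we minimize $A(u)$ over those $u$ with $v\notin K_u$ for (C2). For (C3), we give each path $Q_e$ the key $A(u)+\theta_e$ and apply (T3). We then add $D(v)-\beta(x)$ to the answer for the edge $xv$ and minimize over the children $x$ of $v$.

*Complexity:* There are at most $2m$ stored values and at most $2m$ paths $Q_e$. The minima for (C2) exclude at most $2m$ pairs, so they take $O(m+n)$ time by Lemma 2. The phase takes $O(\tau(m+n))$ time.

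**Summary:** Algorithm 1 runs in $O(\tau(m+n))$ time and stores $O(m+n)$ numbers.

**Example.** Let $T$ be the path $1,2,3,4,5$, rooted at $1$, with edge costs $1,4,4,1$. The graph also has the edge $\{2,4\}$ of cost $9$, and an outside vertex $6$ with $c_{61}=3$ and $c_{65}=4$. Vertices $3$ and $6$ have prize $0$, and the others have prize $10$.

Here $D(1)=D(5)=9$, $D(2)=D(4)=M+5$, $D(3)=1$ and $A(6)=3$, so no basic move improves $T$. The tree $T_6$ is a single edge $e=\{1,5\}$ with $\theta_e=4$. Only two swaps are stored, namely $\Delta(1,6)=13$ and $\Delta(5,6)=12$. Since $\beta(3)=\beta(5)=M$ and $\beta(4)=9$, formula (6) gives

$$\Delta(2,6)=\Delta(4,6)=(M+5)+3-(M-4)=12,\qquad \Delta(3,6)=1+3-(9-4)=-1.$$

Indeed, the path $2,1,6,5,4$ has value $9$, while $f(T)=10$.

## 3 Proof of correctness

We first justify the tools, then prove formulas (2)–(6), and finally derive the main theorem. Lemma 1 is essentially due to Pettie [15]. We include a short variant of his argument.

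**Lemma 1.** The covering problem (T3) can be solved in $O(\tau(k+q))$ time.

*Proof:* Regard each path as an edge between its ends, weighted by its key, and compute an MSF of these edges. The paths through an edge of $Y$ are exactly those that cross the cut defined by that edge. An MSF contains a cheapest edge across every cut that is crossed. So we may keep only the paths of the MSF, and there are fewer than $k$ of them. If $k<8$, finish directly.

Otherwise, process $Y$ from the leaves upwards. Mark a vertex if it and the descendants reachable from it through unmarked vertices number at least $8$. The marked set $Z$ is nonempty and has at most $k/8$ elements, so $Y\langle Z\rangle$ has at most $k/4$ vertices. Every component of $Y-Z$ has at most $7$ vertices.

Hence each path either has at most $7$ vertices, or splits into two end pieces of at most $7$ edges and a middle piece that corresponds to a vertical path of $Y\langle Z\rangle$. The pieces are found in $O(1)$ time by (T1). Process the short paths and the end pieces edge by edge, and treat the middle pieces recursively on $Y\langle Z\rangle$. Then pass the answer for each compressed edge to the edges that it represents, keeping the smaller key.

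The total time is $O\big(\tau(k+q)+\sum_{i\ge0}\tau(k/4^i)\big)=O(\tau(k+q))$. ■

**Lemma 2.** Given $k$ items with keys and subsets $L_1,\dots,L_r$ of the items, a smallest item outside each $L_i$, if there is one, can be found in $O(k+r+\sum_i|L_i|)$ total time.

*Proof:* Arrange the items so that, for every $2^j\le k$, the first $2^j$ positions hold $2^j$ smallest items. Linear-time selection [23], applied to prefixes of halving length, does this in $O(k)$ time. For $L_i$, mark its members and scan the shortest such prefix with more than $|L_i|$ items, or the whole array if there is none. The smallest unmarked item scanned is the answer. This takes $O(|L_i|+1)$ time, including the removal of the marks. ■

**Lemma 3.** The number $\Phi(Y,a)$ can be computed in $O(k)$ time. If $Z$ contains every vertex with label less than $M$, then $\Phi(Y,a)=\Phi(Y\langle Z\rangle,a)$.

*Proof:* A single vertex $y$ has $\Phi=M-a(y)$. Otherwise, let $y$ be a leaf joined to $y'$ by an edge of cost $\gamma$. Delete $y$ and replace $a(y')$ by $\min\{a(y'),\max\{a(y),\gamma\}\}$.

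For $t\ge\gamma$, the two vertices were in one component, and the new label is at most $t$ exactly when one of the two old labels is. So the integrand is unchanged. For $t<\gamma$, the condition $a(y')\le t$ is unaffected, and the component $\{y\}$ was counted exactly when $t\ge a(y)$. Thus $\Phi$ decreases by $\max\{0,\gamma-a(y)\}$. Repeating this step computes $\Phi$.

Compression preserves the largest cost on the path between any two vertices of $Z$. It therefore preserves their partition into components at every $t$, which proves the second claim. ■

From now on, $0\le t<M$. Let $\kappa_t(X)$ be the number of components of $G_t[X]$, and let $\kappa(X)$ be that of $G[X]$. By Kruskal's rule, an MSF of $G[X]$ has exactly $\kappa_t(X)-\kappa(X)$ edges of cost greater than $t$. Integrating gives

$$\mu(X)=\int_0^M(\kappa_t(X)-1)\,dt. \tag{7}$$

We also use two standard facts. First, an MST and its graph have the same components at every threshold $t$. Second, a non-tree edge costs at least as much as every edge on the tree path between its ends.

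**Lemma 4.** Let $v\in S$, let $C$ be the component of $v$ in $G_t[S]$, and put $\Gamma_t=\{x\in\Gamma(v):c_{vx}\le t\}$.

(a) Every $w\in C-v$ is connected in $G_t[S-v]$ to $\mathrm{step}(v,w)$, which lies in $\Gamma_t$.

(b) Two vertices of $\Gamma_t$ are connected in $G_t[S-v]$ exactly when they are connected in $(R_v)_t$. The vertices of $\Gamma(v)\setminus\Gamma_t$ are isolated in $(R_v)_t$.

(c) Formula (2) holds, and $T-v$ together with the non-dummy edges of $R_v$ is an MSF of $G[S-v]$.

*Proof:* (a) The set $C$ is also a component of $T_t$, so all edges of $T[w,v]$ cost at most $t$.

(b) We may replace $(R_v)_t$ by $(H_v)_t$, which has the same components. An edge $xx'$ of $(H_v)_t$ comes from a non-tree edge $ww'$ of cost at most $t$, with $w\in B(v,x)$ and $w'\in B(v,x')$. The path $T[w,w']$ passes through $x,v,x'$, and all its edges cost at most $t$. Hence $x,x'\in\Gamma_t$. Moreover, $T[x,w]$, the edge $ww'$ and $T[w',x']$ connect $x$ to $x'$ in $G_t[S-v]$. Conversely, any path in $G_t[S-v]$ contracts to a walk in $(H_v)_t$.

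(c) Let $\rho_t$ be the number of components of $(R_v)_t$. By (a) and (b), deleting $v$ replaces $C$ by $\rho_t-|\Gamma(v)\setminus\Gamma_t|$ components. So

$$\kappa_t(S-v)-\kappa_t(S)=(\rho_t-1)-|\Gamma(v)\setminus\Gamma_t|.$$

The two terms on the right integrate to $c(R_v)$ and $\sum_{x\in\Gamma(v)} c_{vx}$. With (7), this proves (2).

If $R_v$ has $j$ dummy edges, the stated forest has $j+1$ components, and by (2) its cost is $\mu(S-v)-jM$. Every forest of $G$ costs less than $M$. Hence $G[S-v]$ also has $j+1$ components, and the forest is minimum. ■

**Lemma 5.** Formula (3) holds. For all $v\in S$ and $u\in U$,

$$J(v,u)=\Phi\big(R_v,a_u(v,\cdot)\big)-M+\ell_u(v). \tag{8}$$

*Proof:* Say that a vertex set is *hit* if it contains some $w$ with $c_{uw}\le t$. For $X\subseteq S$, let $h_t(X)$ be the number of hit components of $G_t[X]$. Adding $u$ merges these components with $u$, so

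$$\kappa_t(X+u)=\kappa_t(X)+1-h_t(X). \tag{9}$$

For $X=S$, integration gives $\mu(S+u)-\mu(S)=M-\Phi(T,c_{u\cdot})$. Lemma 3 then gives (3).

The prizes cancel in $J$. Applying (9) to both $S$ and $S-v$, we obtain

$$J(v,u)=\int_0^M\big(h_t(S-v)-h_t(S)\big)\,dt.$$

Let $C$ be as in Lemma 4. Every other component of $G_t[S]$ contributes equally to the two counts. A vertex $w\in S$ lies in $C$ exactly when $b(w,v)\le t$. Therefore $C\cap B(v,x)$ is hit exactly when $a_u(v,x)\le t$, and $C$ is hit exactly when $\ell_u(v)\le t$.

By Lemma 4(a), the hit components of $G_t[C-v]$ are those that contain some $x\in\Gamma(v)$ with $a_u(v,x)\le t$. Every such $x$ lies in $\Gamma_t$. By Lemma 4(b), the number of these components equals the number $r_t$ of components of $(R_v)_t$ that contain such an $x$. Hence

$$J(v,u)=\int_0^M\big(r_t-\mathbf 1[\ell_u(v)\le t]\big)\,dt, \tag{10}$$

which is (8). ■

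**Lemma 6.** Formulas (4), (5) and (6) hold.

*Proof:* The tree $T_u$ arises from the subtree $T'$ of $T$ spanned by $N_u$ by suppressing vertices of degree two that are not in $N_u$.

Let $yz$ be an edge of $T_u$. The vertices of $N_u$ in the branch of $z$ containing $y$ are exactly those on the $y$-side of this edge, and their tree paths to $z$ pass through $y$. Let $g_y$ be the minimum of $\max\{c_{uw},b(w,y)\}$ over these vertices $w$. Then

$$a_u(z\to y)=\max\{b(z,y),g_y\}. \tag{11}$$

Splitting this minimum according to whether $w=y$ or $w$ lies beyond another neighbor $y'$ of $y$ gives (4).

For $v\in K_u$, every branch of $v$ that meets $N_u$ contains a neighbor of $v$ in $T_u$. So all labels $a_u(v,x)$ outside $Z_{v,u}$ equal $M$, and (5) follows from (8) and Lemma 3.

Now let $v\notin K_u$, so that $c_{uv}=M$. If $v$ is not in $T'$, then $N_u$ meets at most one branch of $v$. In that case $r_t=\mathbf 1[\ell_u(v)\le t]$ for all $t$, and (10) gives $J(v,u)=0$. This is the second case of (6).

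Otherwise, $v$ is an interior vertex of $T[y,z]$ for exactly one edge $e=yz$ of $T_u$, say with upper end $z$. Let $x$ be the child of $v$ on this path. The set $N_u$ meets only the branches $B(v,x)$ and $B(v,\pi(v))$. Define $g_z$ in the same way as $g_y$. The access values of the two branches are

$$a_1=\max\{b(v,y),g_y\},\qquad a_2=\max\{b(v,z),g_z\},$$

and $\ell_u(v)=\min\{a_1,a_2\}$. Since $\max\{b(v,y),b(v,z)\}=b(y,z)$, equation (11) gives

$$\max\{a_1,a_2\}=\max\{b(y,z),g_y,g_z\}=\theta_e .$$

In particular, this maximum does not depend on the position of $v$ on the path.

For $t<\theta_e$, at most one of the two labels is at most $t$, so the integrand of (10) is zero. For $t\ge\theta_e$, the integrand is $1$ if $x$ and $\pi(v)$ lie in different components of $(R_v)_t$, and $0$ otherwise. They lie in different components exactly when $t<\beta(x)$. Hence $J(v,u)=\max\{0,\beta(x)-\theta_e\}$, which is the first case of (6). ■

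**Theorem 1.** Let $G$ be a simple graph with non-negative real costs and prizes, and let $T$ be an MST of $G[S]$ with $|S|\ge2$. In the model of Section 2, Algorithm 1 runs in $O(\tau(m+n))$ time. For every vertex of $G$, it finds a best feasible swap involving that vertex, or reports that none exists. It also produces a structure of size $O(m+n)$ with the following properties.

(a) The feasibility and exact value of any swap $(v,u)$ are obtained in $O(\log(|N_u|+2))$ time.

(b) Those of any $q$ swaps given together are obtained in $O(m+n+q)$ time.

(c) For any feasible swap $(v,u)$, an MST of $G[S-v+u]$ is obtained in $O(\tau(n))$ time.

In particular, a best swap is found in $O(m+n)$ expected time using [11], and in $O(m+n)$ worst-case time using [12, 13, 14]. Independently of these algorithms, all swaps can be evaluated deterministically in $O(m+n\log n+|S||U|)=O(n^2)$ time.

*Proof:* By Lemmas 3–6, all stored values are correct, and $\Delta(v,u)$ is the smallest candidate attached to $(v,u)$. Consequently, a smallest candidate among the swaps involving a given vertex belongs to a best such swap and equals its value. If this swap is infeasible, so are all the others involving that vertex. The time and size bounds were established in Section 2, using Lemmas 1–3.

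(a) Keep each $K_u$ sorted in preorder. By binary search, find the first $y\in K_u$ that does not precede $v$. If $y=v$, the value is stored. If $y$ does not exist or is not a descendant of $v$, then no vertex of $K_u$ lies below $v$, and the second case of (6) applies.

Otherwise, $y$ is an ancestor of all vertices of $K_u$ below $v$, because $K_u$ is closed under LCAs. If $y$ is the top vertex of $T_u$, the second case of (6) applies again. If not, the first case applies, with $e$ the edge from $y$ to its parent in $T_u$ and $x=\mathrm{step}(v,y)$. Everything after the search takes constant time.

(b) Bucket sort the swaps by $u$ and by the preorder number of $v$. Then replace the binary searches by one merge with each list $K_u$.

(c) Lemma 4(c) gives an MSF of $G[S-v]$. Every other edge of $G[S-v]$ closes a cycle with this forest on which it is a most expensive edge, so it may be discarded. An MST of the forest together with the edges from $u$ to $S-v$ is therefore an MST of $G[S-v+u]$. This graph has $O(n)$ edges.

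For the last statement, compute every MSF by Prim's algorithm with Fibonacci heaps [24]. Each MSF instance has $O(n)$ vertices and $O(m+n)$ edges, and the instances in the recursion of Lemma 1 shrink geometrically. So Algorithm 1 takes $O(m+n\log n)$ time. Now apply (b) with $q=|S||U|$. ■

Formulas (2)–(6) were derived from the graphs $G_t$ with $t<M$. They therefore remain valid if edges of cost $M$ are added to $G$ and regarded as absent in the definition of $F$, even if $T$ uses some of them. This gives two extensions, the first of which covers tabu lists.

**Corollary 1.** Given a list of $q$ forbidden swaps, a best feasible swap outside the list can be found in $O(\tau(m+n+q))$ time.

*Proof:* For every forbidden pair $(v,u)$ that is not an edge, add the edge $uv$ with cost $M$. Now $v\in K_u$ for every forbidden pair, so its only candidate is of kind (C1). Discard these candidates in the selection phase. ■

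**Corollary 2.** For fixed $i,j\ge1$ with $i<|S|$, a best feasible exchange of $i$ vertices of $S$ for $j$ vertices of $U$ can be found in $O(n^{i+j-2}\,\tau(m+n))$ time.

*Proof:* Enumerate all ways to remove $i-1$ vertices of $S$ and add $j-1$ vertices of $U$. For each resulting set $S'$, connect $G[S']$ with edges of cost $M$ if necessary, and compute an MST. Apply Corollary 1, forbidding the $O(n)$ swaps that undo one of the chosen removals or additions. Return a resulting set with smallest $F$, provided that this value is less than $M$. ■

## 4 Conclusion

The vertex-swap neighborhood of the PCSTP can contain quadratically many solutions, but their values have a description of linear size for arbitrary non-negative edge costs. Building and searching this description takes, up to a constant factor, the time $\tau(m+n)$ of one MST computation. This lowers the time to find a best swap from $O(nm\log n)$ to $O(m+n)$, in expectation or, with the recent deterministic MST algorithm, in the worst case. The time to list all swap values falls to $O(n^2)$. These results are asymptotic, and we have not tested the operator experimentally.
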